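\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\uS}{\underline S}
\newcommand{\uH}{\underline H}
\newcommand{\cL}{\mathcal L}
\newcommand{\pt}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\begin{center}{\LARGE\bf On the recovery of individual prices\\ from generalized partition sets}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\psi_1,\dots,\psi_N$, $N\ge3$, be real prices of total $L^1$ norm at most one on a non-atomic probability space. Wolansky described by duality the set of vectors $(\int_{X_1}\psi_1,\dots,\int_{X_N}\psi_N)$ attained by disjoint sets $X_i$. We find how far this description can be reversed. If two such sets are $\delta$-close, then the distributions of relative prices are $C(\delta\log(e/\delta))^{1/N}$-close in a metric of Kantorovich type. We construct positive prices which attain this bound, up to a constant independent of $N$. For convex test functions the exponent is $1/(N-1)$, and the bound is sharp up to a factor $O(N^{3/2})$. We also show that the quadratic costs of transporting a non-atomic probability measure on $[0,1]^d$, $d\ge2$, onto a fixed finite set of affinely spanning sites, with varying masses, determine that measure with the sharp H\"older exponent $1/(d+1)$.
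\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Partitions with individual prices}

In the semi-discrete Monge problem a probability space $(X,\mu)$ is divided among $N$ agents, each of whom receives a prescribed mass. Wolansky [\ref{W}] replaced the mass of the share $X_i$ by its price $\int_{X_i}\psi_i\,d\mu$, where $\psi_i$ depends on the agent; see also the book [\ref{W2}]. The central objects of [\ref{W}] are the \emph{subpartition set}
\[
\uS^\psi:=\Big\{\Big(\int_{X_1}\psi_1\,d\mu,\dots,\int_{X_N}\psi_N\,d\mu\Big)\ ;\ X_1,\dots,X_N\ \text{disjoint}\Big\}
\]
and the \emph{partition set} $S^\psi$, for which the $X_i$ must also cover $X$. Theorem 2.2 of [\ref{W}] computes these sets from the prices. Lemma 3.1 of [\ref{W}] identifies them as the domains on which the optimal profit is finite.

These results are qualitative, and they lead from the prices to the sets. A natural improvement would say that the set controls the prices, and hence the value of the optimal profit as well as its domain. We determine the extent to which this is true.

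\subsubsection{What can be recovered}

Put $\|w\|:=\sum_i|w_i|$. A \emph{price system} is a non-atomic probability space $(X,\mu)$ with a function $\psi\in L^1(\mu;\R^N)$ such that $\int\|\psi\|\,d\mu\le1$. Given two price systems $(X,\mu,\psi)$ and $(X',\mu',\psi')$, let $H$ (resp.\ $\uH$) be the Hausdorff distance between their partition (resp.\ subpartition) sets in the norm $\|\cdot\|$.

The sets do not change if we rearrange $X$, or move a positive factor from $\psi$ to $\mu$. So the most we can recover is the \emph{distribution of relative prices} $\nu^\psi$, the image of $\|\psi\|\mu$ under $\psi/\|\psi\|$. For $f:\R^N\to\R$ write
\[
\Lambda(f):=\int_Xf(\psi)\,d\mu-\int_{X'}f(\psi')\,d\mu'.
\]
Let $\cL$ be the class of functions which are positively homogeneous of degree one and $1$-Lipschitz for $\|\cdot\|$. We use three distances:
\begin{gather*}
W:=\sup_{f\in\cL}|\Lambda(f)|,\qquad
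D:=\sup_{f\in\cL\ \text{convex}}|\Lambda(f)|,\\
Z:=\sup_{f\in\cL\ \text{linear}}|\Lambda(f_+)|.
\end{gather*}
Clearly $Z\le D\le W\le2$, and $W=0$ iff $\nu^\psi=\nu^{\psi'}$. The number $Z$ is the Hausdorff distance between the Lyapunov ranges $\{\int_A\psi\,d\mu\ ;\ A\subset X\}$ of the two systems.

For non-negative prices of total integral one, the Kantorovich distance between $\nu^\psi$ and $\nu^{\psi'}$ lies between $W$ and $3W$. In that case the measures $\psi_i\mu$ describe a statistical experiment with a prior. Then $D$ is the largest difference of the optimal expected payoffs in a decision problem with utilities in $[-1,1]$, a Bayesian form of Le Cam's distance [\ref{Bl}, \ref{To}].

\subsubsection{Earlier work}

For non-negative prices, $S^\psi$ is the individual pieces set of fair division [\ref{Ba}], and $\uS^\psi$ is a max-zonoid in the sense of Molchanov [\ref{Mo}]. It is classical in extreme value theory that a max-zonoid determines $\nu^\psi$, and Coles and Tawn [\ref{CT}] give an inversion formula by mixed derivatives. The inverse map is continuous by compactness. We know of no earlier modulus of continuity for it, and of no lower bound.

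The nearest quantitative results concern other data. H\"older estimates for the inverse problem of ordinary zonoids were obtained by spherical harmonics in [\ref{BL}, \ref{HS}]. Proinov [\ref{Pr}] bounds the error in integrating a Lipschitz function over $[0,1]^n$ by the $n$-th root of the discrepancy. There a distribution function is known pointwise, whereas a partition set reveals only its integrals along rays. In the Monge problem, Bansil and Kitagawa [\ref{BK}] treat the direct question, the dependence of the cells on the masses.

\subsection{Description of main results}

Let $N\ge3$, $0<\delta\le1$ and
\[
\omega(\delta):=\delta\log(e/\delta).
\]
Our main result is a pair of constructions (Theorem \ref{lower}). Each gives two systems of positive polynomial prices on $[0,1]$ with $\uH\le H\le\delta$. In the first and in the second, respectively,
\begin{equation}\label{introlow}
W\ge c\,\omega(\delta)^{1/N},\qquad Z\ge cN^{-3/2}\,\omega(\delta)^{1/(N-1)}.
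\end{equation}
Conversely, any two systems of real prices with $\uH\le\delta$ satisfy
\begin{equation}\label{introup}
W\le C\,\omega(\delta)^{1/N},\qquad Z\le D\le C\,\omega(\delta)^{1/(N-1)}
\end{equation}
(Theorem \ref{upper}). The constants $c$ and $C$ are absolute.

Thus the modulus for $W$ is determined uniformly in $N$ and $\delta$. In particular, two partition sets can be $2^{-N}$-close while $W$ exceeds an absolute constant. The moduli for $Z$ and $D$ are determined for each fixed $N$; we leave open the power of $N$ in front of them.

For positive prices with bounded ratios the logarithm in (\ref{introup}) disappears. For non-negative prices, (\ref{introup}) also holds under the hypothesis $H\le\delta$. For prices which change sign it does not: $S^\psi$ need not even determine $\uS^\psi$ (Proposition \ref{signs}).

The same moduli govern the optimal selection problem of [\ref{W}], when the profits are homogeneous Lipschitz functions of the prices and the capitals are bounded away from zero (Corollary \ref{select}). Finally, consider quadratic transport from a non-atomic measure on $[0,1]^d$, $d\ge2$, to finitely many affinely spanning sites. The cost, as a function of the masses, determines the source with H\"older exponent exactly $1/(d+1)$, however many sites there are (Theorem \ref{monge}).

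\subsection{Structure of the paper}

Section \ref{sec2} contains the examples. In section \ref{layers} we show that a distribution function supported in a thin layer has little effect on the partition sets. The two constructions are in sections \ref{cubes} and \ref{codes}, and sign-changing prices are treated in section \ref{secsigns}. Section \ref{sec3} proves the upper bounds. Section \ref{sec4} deals with optimal selections and with the Monge problem.

\subsection{Notations and conventions}

\begin{description}
\item{i)} $N\ge3$ throughout. Except in section \ref{secmonge}, the letters $c,C,C_0,C_1$ denote positive absolute constants. The values of $c$ and $C$ may change from line to line.
\item{ii)} $\xi_p(w):=\max_ip_iw_i$ and $\xi^+_p:=\max(\xi_p,0)$. Both belong to $\cL$ if $|p|_\infty\le1$.
\item{iii)} $\pt a$ is the unit mass at $a$, and $e_i$ is the $i$-th coordinate vector. The relation $w\le x$ is meant coordinatewise.
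\item{iv)} $L_M:=\sum_{k=1}^M1/k\ge\log(M+1)$.
\item{v)} The positive and negative parts of a signed measure $\sigma$ are $\sigma_\pm$.
\end{description}

\section{Close partition sets with distant prices}\label{sec2}

\begin{theorem}\label{lower}
For every $N\ge3$ and $0<\delta\le1$, each of the inequalities
\[
\text{\rm(i)}\quad W\ge c\,\omega(\delta)^{1/N},\qquad\qquad
\text{\rm(ii)}\quad Z\ge cN^{-3/2}\omega(\delta)^{1/(N-1)}
\]
holds for some pair of price systems on $[0,1]$, with Lebesgue measure, for which $\uH\le H\le\delta$. In each system the prices are positive polynomials of different degrees. Moreover $\int\psi_i=\int\psi_i'$ for all $i$, and these integrals add up to one.
\end{theorem}

A nontrivial combination of two such prices has finitely many zeros. So the examples satisfy Assumption 4.1 of [\ref{W}], under which the uniqueness results of that paper are proved. The proof of Theorem \ref{lower} is completed in section \ref{codes}.

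\subsection{Dual formulas}

We use the theorem of Dvoretzky, Wald and Wolfowitz [\ref{DWW}]: for finitely many finite non-atomic signed measures $\lambda_j$, the matrices $(\lambda_j(X_i))$, taken over all partitions into a given number of sets, form a compact convex set.

Hence $S^\psi$ and $\uS^\psi$ are compact and convex. Maximizing pointwise, we see that their support functions are $\int\xi_p(\psi)\,d\mu$ and $\int\xi^+_p(\psi)\,d\mu$. For continuous prices on a compact space this is Theorem 2.2 of [\ref{W}]. Therefore
\begin{equation}\label{dual}
H=\sup_{|p|_\infty\le1}|\Lambda(\xi_p)|,\qquad \uH=\sup_{|p|_\infty\le1}|\Lambda(\xi^+_p)|.
\end{equation}
Recall also the inclusion--exclusion identity for real numbers $u_i$:
\begin{equation}\label{IE}
\min_{i\in A}u_i=\sum_{\emptyset\ne B\subset A}(-1)^{|B|-1}\max_{i\in B}u_i.
\end{equation}

\begin{lemma}\label{compare}
If all prices are non-negative, then $\uH=\sup_{p\in[0,1]^N}|\Lambda(\xi_p)|$ and $\uH\le H\le2^N\uH$.
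\end{lemma}

\begin{proof}
For $w\ge0$ we have $\xi_p^+(w)=\xi_{p_+}(w)$. This gives the formula and the first inequality. If some $p_i\ge0$, then $\xi_p(w)=\xi^+_p(w)$. Otherwise $\xi_p(w)=-\min_i|p_i|w_i$. By (\ref{IE}) this is a signed sum of fewer than $2^N$ terms $\xi_q(w)$ with $q\in[0,1]^N$.
\end{proof}

\subsection{Thin layers}\label{layers}

Let $\sigma\ne0$ be a finitely supported signed measure on $\R^N\setminus\{0\}$ with $\int d\sigma=\int\|w\|\,d\sigma=0$. Put
\[
s:=\int d\sigma_+,\qquad \rho(\sigma):=\int\|w\|\,d\sigma_+.
\]
Divide $[0,1]$ into intervals of lengths $\sigma_+(\{w\})/s$, one for each positive atom $w$, and let $\psi=sw/\rho(\sigma)$ on the interval of $w$. Define $\psi'$ from $\sigma_-$ in the same way. We call $\psi,\psi'$ the \emph{pair associated with} $\sigma$. It satisfies $\int\|\psi\|=\int\|\psi'\|=1$ and
\begin{equation}\label{assoc}
\Lambda(f)=\frac1{\rho(\sigma)}\int f\,d\sigma\qquad(f\in\cL).
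\end{equation}

\begin{lemma}\label{layer}
Let $\sigma\ne0$ be finitely supported in $(0,\infty)^N$ and annihilate the affine functions. Let $G(x):=\sigma(\{w\ ;\ w\le x\})$. Suppose that, on $(0,\infty)^N$,
\[
|G(x)|\le\frac B{x_1},\qquad G(x)=0\quad\text{unless}\quad a\le\ell(x)\le a\Big(1+\frac1M\Big),
\]
where $a,M>0$ and $\ell\neq0$ is a linear form with non-negative coefficients. Then the associated pair satisfies $\int\psi_i=\int\psi'_i$ for all $i$, and
\[
H\le\frac{2^NB}{M\rho(\sigma)}.
\]
\end{lemma}

\begin{proof}
The equality of the integrals follows from (\ref{assoc}). Let $p\in(0,1]^N$. Since $\sigma$ has total mass zero,
\begin{equation}\label{ray}
\int\xi_p\,d\sigma=\int_0^\infty\sigma(\{\xi_p>t\})\,dt=-\int_0^\infty G\Big(\frac t{p_1},\dots,\frac t{p_N}\Big)dt.
\end{equation}
The last integrand has absolute value at most $Bp_1/t\le B/t$. It vanishes outside an interval of the form $[t_0,t_0(1+1/M)]$. Hence $|\int\xi_p\,d\sigma|\le B/M$. This extends to $p\in[0,1]^N$ by continuity, and Lemma \ref{compare} applies.
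\end{proof}

Note that a product of measures annihilates the affine functions as soon as two of its factors have total mass zero.

\subsection{A layer of alternating cubes}\label{cubes}

\begin{lemma}\label{exZ}
For every integer $M\ge1$ there is a measure $\sigma$ as in Lemma \ref{layer} whose associated pair satisfies
\[
H\le\frac2{M^{N-1}L_M},\qquad Z\ge\frac c{N^{3/2}M}.
\]
\end{lemma}

\begin{proof}
Let $n:=N-1$ and $j:=\lfloor n/2\rfloor$. Let $Y$ be the set of $y\in\Z^n$ with $1\le y_1,\dots,y_{n-1}\le M$ and $y_1+\dots+y_n=nM$. Then $y_n\ge M$, and
\[
T:=\sum_{y\in Y}\frac1{y_1}=M^{n-2}L_M.
\]
Define
\[
\sigma:=\sum_{y\in Y}\frac1{y_1}\Big(\bigotimes_{i=1}^n\big(\pt{y_i}-\pt{y_i+1}\big)\Big)\otimes\pt{nM+j},
\]
and put $\ell(w):=w_1+\dots+w_n$.

Every contribution to an atom $w$ has the sign $(-1)^{\ell(w)-nM}$, so there is no cancellation and $\sigma_+$ has mass $2^{n-1}T$. Each atom has norm between $2nM$ and $4nM$. Thus
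\begin{equation}\label{mass}
2^nnMT\le\rho(\sigma)\le2^{n+1}nMT.
\end{equation}
The distribution function of $\bigotimes_i(\pt{y_i}-\pt{y_i+1})$ is the indicator of the cube $y+[0,1)^n$. These cubes are disjoint and lie in the layer $nM\le\ell\le nM+n$. On each of them $1/y_1\le2/x_1$. So Lemma \ref{layer} applies with $B=2$, and gives $H\le4/(nM^nL_M)$.

Now test with $f(w):=(\ell(w)-w_N)_+$. The second forward difference of $k\mapsto(k-j)_+$ is the indicator of $k=j-1$. Therefore
\[
\int f\,d\sigma=T\sum_{k=0}^n(-1)^k\binom nk(k-j)_+=(-1)^{j-1}\,T\binom{n-2}{j-1}.
\]
This is a central binomial coefficient, so it is at least $c2^n/\sqrt n$. The bound on $Z$ follows from (\ref{assoc}) and (\ref{mass}).
\end{proof}

\subsection{A layer built from a balanced code}\label{codes}

Adjacent vertices of an alternating cube carry opposite signs and differ in one coordinate only. This costs a power of $N$. To avoid the loss we need signed points which are far apart, and whose distribution function is still small. The next lemma combines a packing bound with two standard devices of discrepancy theory: dyadic boxes [\ref{Ma}], and the linear algebra rounding of Beck and Fiala [\ref{BF}].

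\begin{lemma}\label{code}
Let $n\ge1$, let $M$ be a power of two, and let $Q:=\{M,\dots,2M-1\}^n$. There is a signed measure $\gamma$ on $Q$ such that
\begin{description}
\item{i)} distinct atoms $z,z'$ satisfy $\|z-z'\|\ge4n$;
\item{ii)} $|\gamma|(Q)\ge2^{-7n}M^n$;
\item{iii)} $|\gamma(\{z\ ;\ z\le x\})|\le2^{21n}$ for all $x\in\R^n$.
\end{description}
\end{lemma}

\begin{proof}
Let $P\subset Q$ be a maximal set with mutual distances at least $4n$. A ball of radius $4n$ with integer centre contains at most $2^n\binom{5n}n\le2^{6n}$ integer points. Hence $|P|\ge2^{-6n}M^n$.

A dyadic box is a subset of $Q$ of the form $\prod_i\{a_i2^{k_i},\dots,(a_i+1)2^{k_i}-1\}$, with integers $a_i,k_i\ge0$. Call $(k_1,\dots,k_n)$ its shape and $\sum k_i$ its order. The number of shapes of order at most $15n$ does not exceed
\[
\binom{16n}n\le(16e)^n\le2^{6n}.
\]
Boxes of the same shape are disjoint. So the number of boxes of order exactly $15n$ is at most $2^{6n}2^{-15n}M^n\le|P|/8$.

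Consider the polytope of all $\gamma\in[-1,1]^P$ which give mass zero to every box of order $15n$. It contains $0$, so it has a vertex $\gamma$. At most $|P|/8$ coordinates of a vertex lie in $(-1,1)$. This proves (i) and (ii).

A box of order at least $15n$ is a disjoint union of boxes of order $15n$, so its mass is zero. The mass of any other box is at most $2^{15n}$ in absolute value. An initial segment of $\{M,\dots,2M-1\}$ is a disjoint union of dyadic intervals of different lengths. Hence $\{z\in Q\ ;\ z\le x\}$ is a disjoint union of boxes of different shapes. At most $2^{6n}$ of them have nonzero mass, and (iii) follows.
\end{proof}

\begin{lemma}\label{exW}
For every power of two $M$ there is a measure $\sigma$ as in Lemma \ref{layer} whose associated pair satisfies
\[
H\le\frac{2^{29N}}{M^NL_M},\qquad W\ge\frac1{72M}.
\]
\end{lemma}

\begin{proof}
Let $n:=N-2$, take $\gamma$ from Lemma \ref{code}, and put $\sigma:=\alpha\otimes\beta\otimes\gamma$, where
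\[
\alpha:=\sum_{k=1}^M\frac1k\big(\pt{n(2k-1)}-\pt{2nk}\big),\qquad
\beta:=\pt{nM}-\pt{n(M+1)}.
\]
The distribution function of $\alpha$ at $x_1$ lies between $0$ and $2n/x_1$. That of $\beta$ is the indicator of $[nM,n(M+1))$. So Lemma \ref{layer} applies with $\ell(x)=x_2$ and $B=2n\,2^{21n}$. Every atom $w$ satisfies
\[
nM\le\|w\|\le6nM,\qquad\|w\|\le5w_2.
\]
The mass of $\sigma_+$ is $2L_M|\gamma|(Q)$. Hence $\rho(\sigma)\ge2n\,2^{-7n}M^{n+1}L_M$, and the bound on $H$ follows.

We claim that distinct atoms $w=(w_1,w_2,z)$ and $v=(v_1,v_2,z')$ satisfy
\begin{equation}\label{sep}
\|w-tv\|\ge\frac n{12}\ge\frac{\|w\|}{72M}\qquad\text{for all }t\ge0.
\end{equation}
Let $t_0:=w_2/v_2$. Either $t_0=1$, or $1/(M+1)\le|t_0-1|\le1/M$. There are three cases.
\begin{itemize}
\item If $z\ne z'$, then $\|z-t_0z'\|\ge4n-\|z'\|/M\ge2n$.
\item If $z=z'$ and $t_0\ne1$, then $\|z-t_0z'\|\ge nM/(M+1)\ge n/2$.
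\item If $z=z'$ and $t_0=1$, then $|w_1-v_1|\ge n$.
\end{itemize}
So $\|w-t_0v\|\ge n/2$. On the other hand,
\[
|t-t_0|\,\|v\|\le5|tv_2-w_2|\le5\|w-tv\|.
\]
Thus $\|w-t_0v\|\le6\|w-tv\|$, which proves (\ref{sep}).

Let $f$ be the distance to the union of the closed rays through the negative atoms. Then $f\in\cL$, and $f$ vanishes at the negative atoms. By (\ref{sep}), $f(w)\ge\|w\|/(72M)$ at the positive ones. Now (\ref{assoc}) gives $\Lambda(f)\ge1/(72M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\theta:=N$ in case (i) and $\theta:=N-1$ in case (ii). Write $\omega=\omega(\delta)$, and note that $\omega\le\min(1,2\sqrt\delta)$. For a constant $C_1\ge2$, choose a power of two $M$ with
\[
C_1\omega^{-1/\theta}\le M\le2C_1\omega^{-1/\theta}.
\]
Then $M^\theta\ge2/\sqrt\delta\ge\sqrt{e/\delta}$, so $L_M\ge\log(e/\delta)/(2\theta)$. Lemma \ref{exW} (resp.\ Lemma \ref{exZ}) gives a pair with
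\[
H\le\frac{2^{29N}}{M^\theta L_M}\le2\theta\,2^{29N}C_1^{-\theta}\delta.
\]
Since $N\le2\theta$, this is at most $\delta/2$ when $C_1$ is a large absolute constant. The upper bound on $M$ gives (i) (resp.\ (ii)).

The prices so obtained are positive step functions. Approximate them in $L^1$ by positive polynomials of different degrees, rescaled so as to keep each integral. For $f\in\cL$, the change in $\Lambda(f)$ is at most the total $L^1$ error. Hence a close enough approximation keeps $H\le\delta$ and loses at most a factor two in (i) and (ii). Finally $\uH\le H$ by Lemma \ref{compare}.
\end{proof}

\subsection{Prices which change sign}\label{secsigns}

For real prices, which [\ref{W}] allows, partitions carry strictly less information than subpartitions.

\begin{proposition}\label{signs}
For every $N\ge3$ there are two systems of continuous real prices on $[0,1]$ with $S^\psi=S^{\psi'}$ and $\uS^\psi\ne\uS^{\psi'}$.
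\end{proposition}

\begin{proof}
Let $\tau:=(\pt1-\pt2)^{\otimes N}$, and let $\check\tau$ be its image under $w\mapsto-w$. The measure $\tau$ annihilates any function which is independent of one of the coordinates. By (\ref{IE}), for all $p\in\R^N$,
\[
\int\xi_p\,d\check\tau=-\int\min_ip_iw_i\,d\tau=(-1)^N\int\xi_p\,d\tau.
\]
So the pair associated with $\sigma:=\tau-(-1)^N\check\tau$ has $H=0$. For $p=(1,\dots,1)$, formula (\ref{ray}) gives $\int\xi^+_p\,d\sigma=\int\xi_p\,d\tau=-1$. Hence $\uH>0$.

To make the prices continuous, multiply them on each interval of constancy by a continuous non-negative function of mean one which vanishes at the endpoints. This leaves $\Lambda$ unchanged on $\cL$.
\end{proof}

\section{Recovery of the prices from the subpartition set}\label{sec3}

\begin{theorem}\label{upper}
Let $N\ge3$ and $0<\delta\le1$. Any two price systems with $\uH\le\delta$ satisfy
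\[
W\le C\,\omega(\delta)^{1/N},\qquad D\le C\,\omega(\delta)^{1/(N-1)}.
\]
If in both systems $0<\psi_i\le K\psi_j$ a.e.\ for all $i,j$, then $\omega(\delta)$ may be replaced by $K\delta$.
\end{theorem}

We approximate a test function by a combination of the functions $\xi_p^+$, and then bound the coefficients.

\subsection{Expansion of a test function}

Fix $f\in\cL$ and an integer $M\ge1$, and put $R:=MN$. The function $F:=f+2\|\cdot\|$ is $3$-Lipschitz, and $\|w\|\le F(w)\le3\|w\|$. Let
\[
\chi(s):=(s-R)_+-2(s-2R)_++(s-3R)_+,\qquad g:=\chi\circ F.
\]
Then $g$ is $3$-Lipschitz and vanishes unless $R/3<\|w\|<3R$.

For $y\in\Z^N$ let $A(y):=\{i\ ;\ y_i\ne0\}$. For $B\subset A(y)$ let $y^B:=y-\sum_{i\in B}\sgn(y_i)e_i$. For $y\ne0$ define
\[
a_y:=\sum_{B\subset A(y)}(-1)^{|B|}g(y^B),\qquad
\kappa_y(w):=\min_{i\in A(y)}\Big(\frac{w_i}{y_i}\Big)_+.
\]
Note that $a_y=0$ unless $R/3\le\|y\|\le4R$.

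\begin{lemma}\label{expand}
For all $w\in\R^N$,
\[
\Big|\log(4/3)\,F(w)-\sum_{y\ne0}a_y\kappa_y(w)\Big|\le\frac{9\|w\|}M.
\]
\end{lemma}

\begin{proof}
By homogeneity,
\[
\int_0^\infty g(w/t)\,dt=F(w)\int_0^\infty\chi(s)\,\frac{ds}{s^2}=\log(4/3)\,F(w).
\]
Let $[w]\in\Z^N$ be obtained by rounding each coordinate towards zero. Then $|g(w/t)-g([w/t])|\le3N$, and both terms vanish for $t\ge3\|w\|/R$. So replacing $w/t$ by $[w/t]$ changes the integral by at most $9\|w\|/M$.

Telescoping in each coordinate, and using $g(0)=0$, we get
\[
g([w/t])=\sum_{y\ne0}a_y\,\mathbf 1\{w_i/y_i\ge t\ \text{ for all }i\in A(y)\}.
\]
The integral of this over $t>0$ is $\sum a_y\kappa_y(w)$.
\end{proof}

\subsection{Size of the coefficients}

Put $\theta:=N-1$ if $f$ is convex, and $\theta:=N$ otherwise.

\begin{lemma}\label{slice}
For every $i$ and every integer $k\ne0$,
\[
\sum_{y\,;\,y_i=k}|a_y|\le C^NM^{\theta-1}.
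\]
\end{lemma}

\begin{proof}
For $1\le n\le N$, the number $J_n$ of points of $\Z^n$ of norm at most $4R$ satisfies
\[
J_n\le2^n\binom{4R+n}n\le(10M)^n\frac{N^n}{n!}\le e^N(10M)^n.
\]
Pairing the terms of $a_y$ in the direction $e_i$ gives $|a_y|\le3\cdot2^{|A(y)|-1}$. So the sum is at most $3\cdot2^NJ_{N-1}$, which settles the case $\theta=N$.

Now let $f$ be convex. For a convex function $h$ put
\[
\Theta_jh(v):=h(v+e_j)-2h(v)+h(v-e_j)\ge0.
\]
For $j\ne l$, the point $v+e_j+e_l$ is the midpoint of $v+2e_j$ and $v+2e_l$. Hence
\begin{multline*}
h(v+e_j+e_l)-h(v+e_j)-h(v+e_l)+h(v)\\
\le\tfrac12\Theta_jh(v+e_j)+\tfrac12\Theta_lh(v+e_l).
\end{multline*}
The same inequality with $v,e_j$ replaced by $v+e_j,-e_j$ bounds the opposite of the left side. So the absolute value of the mixed difference of $h$ over a unit square is at most the sum of $\Theta_jh+\Theta_lh$ over its four corners.

Apply this to the three convex functions $(F-sR)_+$, $s=1,2,3$, and set
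\[
\tilde g:=(F-R)_++2(F-2R)_++(F-3R)_+.
\]
If $y_i=k$ and $|A(y)|\ge3$, choose distinct $j,l\in A(y)\setminus\{i\}$. Group the points $y^B$ into squares parallel to $e_j,e_l$. We obtain
\begin{equation}\label{convexbound}
|a_y|\le\sum_{B\subset A(y)}\ \sum_{j\ne i}\Theta_j\tilde g(y^B).
\end{equation}

Sum (\ref{convexbound}) over such $y$ with $\|y\|\le4R$. A point $v$ occurs as $y^B$ at most $3^N$ times. If it occurs, then $\|v\|\le4R$ and $v_i\in\{k,k-\sgn k\}$. For each $j\ne i$, these points lie on at most $2J_{N-2}$ lattice lines parallel to $e_j$. Along one line the non-negative terms $\Theta_j\tilde g$ telescope to at most $24$, because $\tilde g$ is $12$-Lipschitz. The total is therefore at most $48N3^NJ_{N-2}$.

There remain at most $NJ_1\le NJ_{N-2}$ points $y$ with $y_i=k$, $|A(y)|\le2$ and $a_y\ne0$. Each has $|a_y|\le6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
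By (\ref{IE}), $\kappa_y$ is a signed sum of fewer than $2^N$ functions $\xi^+_p$, whose nonzero entries $p_i$ equal $1/y_i$. So (\ref{dual}) gives
\begin{equation}\label{kappa}
|\Lambda(\kappa_y)|\le2^N\delta\max_{i\in A(y)}\frac1{|y_i|}.
\end{equation}
Bound this maximum by the sum and apply Lemma \ref{slice}:
\[
\sum_{y\ne0}|a_y|\,|\Lambda(\kappa_y)|\le2^N\delta\cdot N\cdot2L_{4R}\cdot C^NM^{\theta-1}.
\]
Also $|\Lambda(\|\cdot\|)|\le2N\delta$, since $\|\cdot\|=\sum_i(\xi^+_{e_i}+\xi^+_{-e_i})$. As $\log(4/3)>1/4$, Lemma \ref{expand} yields, with an absolute constant $C_0\ge1$,
\begin{equation}\label{tradeoff}
|\Lambda(f)|\le\frac{72}M+C_0^\theta\,\delta\log(eM)\,M^{\theta-1}.
\end{equation}

Take $M:=\lfloor\omega(\delta)^{-1/\theta}/C_0\rfloor$. If this is zero, the trivial bound $|\Lambda(f)|\le2$ suffices. Otherwise $1\le M\le1/\delta$, so $\delta\log(eM)\le\omega(\delta)$, and the second term of (\ref{tradeoff}) is at most $1/M$. Hence
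\[
|\Lambda(f)|\le73/M\le146\,C_0\,\omega(\delta)^{1/\theta}.
\]

Suppose finally that the prices are positive, with ratios at most $K$. If $y$ has a negative coordinate, then $\Lambda(\kappa_y)=0$. If $y\ge0$ and $a_y\ne0$, then $|y|_\infty\ge M/3$. The indices with $y_i<|y|_\infty/K$ can be deleted from the minimum defining $\kappa_y(\psi)$ and $\kappa_y(\psi')$. So (\ref{kappa}) improves to
\[
|\Lambda(\kappa_y)|\le3\cdot2^NK\delta/M.
\]
There are at most $8RN$ pairs $(i,k)$ with a nonzero sum in Lemma \ref{slice}. Thus (\ref{tradeoff}) holds with $K$ in place of $\log(eM)$, after enlarging $C_0$. We conclude as before with $M:=\lfloor(K\delta)^{-1/\theta}/C_0\rfloor$.
\end{proof}

\section{Optimal (sub)partitions}\label{sec4}

\subsection{The value of an optimal selection}

Suppose that agent $i$ has the capital $b_i\ge\epsilon>0$ and the profit $\phi_i=f_i(\psi)$, where $f_i\in\cL$. The value of the selection problem of [\ref{W}] is
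\[
V(\psi):=\max\Big\{\sum_i\int_{X_i}f_i(\psi)\,d\mu\ ;\ X_i\ \text{disjoint},\ \int_{X_i}\psi_i\,d\mu\le b_i\Big\}.
\]

\begin{cor}\label{select}
Let $0<\delta\le1$. If $\uH\le\delta$, then
\[
|V(\psi)-V(\psi')|\le C(1+1/\epsilon)\,\omega(\delta)^{1/N}.
\]
If all $f_i$ are convex, the exponent improves to $1/(N-1)$. For $b_i=\epsilon=1$ the first bound is attained up to an absolute constant. The second is attained, with linear $f_i$, up to a factor $CN^{3/2}$.
\end{cor}

\begin{proof}
The attainable vectors of payments and total profit form a compact convex set [\ref{DWW}], and the empty subpartition is strictly feasible. So Lagrange duality gives
\[
V(\psi)=\min_{p\ge0}\Big\{\int F_p(\psi)\,d\mu+p\cdot b\Big\},\qquad
F_p(w):=\max_i\big(f_i(w)-p_iw_i\big)_+.
\]
Since $V\le1$ and $F_p\ge0$, a minimizer has $|p|_\infty\le1/\epsilon$. Then $F_p/(1+1/\epsilon)$ belongs to $\cL$, and it is convex if the $f_i$ are. Using the minimizer of each system as a competitor for the other, we get the upper bounds from Theorem \ref{upper}.

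If all $b_i=1$, every subpartition is affordable. With $f_1=f$ and $f_2=\dots=f_N=0$ we then have $V(\psi)-V(\psi')=\Lambda(f_+)$. Since $f=f_+-(-f)_+$, the supremum of $|\Lambda(f_+)|$ over $\cL$ is at least $W/2$. Over linear $f\in\cL$ it equals $Z$. Now apply Theorem \ref{lower}.
\end{proof}

\subsection{The Monge problem}\label{secmonge}

When all prices equal one, the partition set is a simplex and says nothing about the data. Its role passes to the optimal cost.

Fix distinct sites $y_1,\dots,y_N$ which affinely span $\R^d$, $d\ge2$. Let $\mu$ be a non-atomic probability measure on $[0,1]^d$. For a probability vector $m$, let $T_\mu(m)$ be the least cost of transporting $\mu$ to $\sum m_i\pt{y_i}$ for the cost $|x-y|^2$. Put $\phi_i(x):=-|x-y_i|^2$ and
\[
\Xi_\mu(q):=\int\max_i(\phi_i+q_i)\,d\mu.
\]
Kantorovich duality [\ref{Vi}] states that
\[
T_\mu(m)=\sup_q\{m\cdot q-\Xi_\mu(q)\},\qquad \Xi_\mu(q)=\max_m\{m\cdot q-T_\mu(m)\}.
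\]
Consequently
\begin{equation}\label{legendre}
\|T_\mu-T_{\mu'}\|_\infty=\|\Xi_\mu-\Xi_{\mu'}\|_\infty.
\end{equation}
It is classical in discrete choice theory that $\Xi_\mu$ determines the joint law of the differences $\phi_i-\phi_j$ [\ref{Mc}], and hence $\mu$. We find the rate. Below, $W_1$ is the Kantorovich distance for the Euclidean norm, and constants may depend on $d$ and on the sites.

\begin{theorem}\label{monge}
Under the above assumptions,
\[
W_1(\mu,\mu')\le C\,\|T_\mu-T_{\mu'}\|_\infty^{1/(d+1)}.
\]
Conversely, for every small $\delta>0$ there are $\mu,\mu'$, with smooth densities between $1/4$ and $2$, such that $\|T_\mu-T_{\mu'}\|_\infty\le\delta$ and $W_1(\mu,\mu')\ge c\,\delta^{1/(d+1)}$.
\end{theorem}

\begin{proof}
\emph{The upper bound.} Let $\|T_\mu-T_{\mu'}\|_\infty\le\delta$; we may assume that $\delta$ is small. Number the sites so that $y_1,\dots,y_{d+1}$ are affinely independent, and put $u_i:=\phi_i-\phi_{d+1}$ for $i\le d+1$. The map $x\mapsto(u_1,\dots,u_d)$ is an affine bijection of $\R^d$. Let $B$ bound all $|u_i|$ on the cube.

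Consider the $d+1$ prices $\psi_i:=\eta e^{u_i}$, where $\eta:=e^{-B}/(d+1)$. With $\mu$ and $\mu'$ they form two price systems whose ratios are at most $e^{2B}$. For $p\in(0,1]^{d+1}$ put
\[
s:=\log p_{d+1},\qquad U:=\max_{i\le d}(u_i+\log p_i)\le B.
\]
Taylor's formula gives
\[
\eta^{-1}\xi_p(\psi)=e^{\max(s,U)}=e^s+e^s(U-s)_++\int_s^Be^t(U-t)_+\,dt.
\]
Moreover
\[
(U-t)_+=\max\Big(\phi_{d+1},\ \max_{i\le d}(\phi_i+\log p_i-t)\Big)-\phi_{d+1}.
\]
By (\ref{legendre}), with the unused $q_i$ sent to $-\infty$, the integrals of $(U-t)_+$ against $\mu$ and $\mu'$ differ by at most $2\delta$. Hence Lemma \ref{compare} gives $\uH\le2\eta e^B\delta\le\delta$. The last part of Theorem \ref{upper} yields $W\le C\delta^{1/(d+1)}$.

The map $\psi$ is a bi-Lipschitz embedding of the cube into the hyperplane $w_{d+1}=\eta$. Let $h$ be $1$-Lipschitz on the cube, with $h(0)=0$. Extend $h\circ\psi^{-1}$ to a $C$-Lipschitz function on this hyperplane, supported in a fixed ball. Then extend it homogeneously, and by zero where $w_{d+1}\le0$. The result belongs to $C\cL$. Therefore $W_1(\mu,\mu')\le CW$.

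\emph{The example.} Consider the finitely many nonzero subspaces which are intersections of hyperplanes $(y_i-y_j)^\perp$, including $\R^d$ itself. Choose a unit vector $\zeta$ orthogonal to none of them.

Let $P_i(q)$ be the polyhedron on which $\phi_i+q_i$ is maximal. We use the classical decay of Fourier integrals over polyhedra in a generic direction. For every $k$-dimensional face $P$ of $P_i(q)$ and every $b\in C_c^\infty(\R^d)$,
\begin{equation}\label{osc}
I_P(b):=\int_Pb(x)\,e^{\mathrm i\zeta\cdot x/r}\,d\mathcal H^k=O(r^k)\qquad(r\to0),
\end{equation}
uniformly in $q$. This is clear for $k=0$. For $k\ge1$, the direction space of $P$ is one of the subspaces above, so it contains a fixed vector $v$ with $\zeta\cdot v=1$. The face $P$ has fewer than $N$ facets. The divergence theorem on $P$ and induction on $k$ give
\[
I_P(b)=O(r^k)+\mathrm i\,r\,I_P(\partial_vb).
\]
Repeating this $k$ times proves (\ref{osc}).

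Fix a nonzero $a\in C_c^\infty((0,1)^d)$ with $0\le a\le1$, and let
\[
\sigma_r:=r\,\partial_\zeta\big(a\sin(\zeta\cdot x/r)\big)=a\cos(\zeta\cdot x/r)+O(r).
\]
Let $\mu$ be Lebesgue measure on the cube, and $\mu':=(1+\sigma_r/2)\mu$. For small $r$ this is a probability measure with density between $1/4$ and $2$. Integrating by parts and using (\ref{osc}), we find
\[
\Xi_{\mu'}(q)-\Xi_\mu(q)=-\frac r2\sum_i\int_{P_i(q)}(\partial_\zeta\phi_i)\,a\sin(\zeta\cdot x/r)\,dx=O(r^{d+1}),
\]
uniformly in $q$. So $\|T_\mu-T_{\mu'}\|_\infty\le Cr^{d+1}$ by (\ref{legendre}). On the other hand $r\cos(\zeta\cdot x/r)$ is $1$-Lipschitz, whence
\[
W_1(\mu,\mu')\ge\frac r2\int a\cos^2(\zeta\cdot x/r)\,dx-O(r^2)\ge cr.
\]
It remains to choose $r$ with $Cr^{d+1}=\delta$.
\end{proof}

\begin{center}{\bf References}\end{center}
\begin{enumerate}
\item\label{BK} M. Bansil and J. Kitagawa: {\it Quantitative stability in the geometry of semi-discrete optimal transport}, arXiv:2002.02022, 2020
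\item\label{Ba} J.B. Barbanel: {\it The Geometry of Efficient Fair Division}, Cambridge University Press, 2005
\item\label{BF} J. Beck and T. Fiala: {\it ``Integer-making'' theorems}, Discrete Appl. Math. 3, 1--8, 1981
\item\label{Bl} D. Blackwell: {\it Comparison of experiments}, Proc. Second Berkeley Symposium, 93--102, 1951
\item\label{BL} J. Bourgain and J. Lindenstrauss: {\it Projection bodies}, Lecture Notes in Math. 1317, 250--270, Springer, 1988
\item\label{CT} S.G. Coles and J.A. Tawn: {\it Modelling extreme multivariate events}, J. Roy. Statist. Soc. B 53, 377--392, 1991
\item\label{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz: {\it Relations among certain ranges of vector measures}, Pacific J. Math. 1, 59--74, 1951
\item\label{HS} D. Hug and R. Schneider: {\it Stability results involving surface area measures of convex bodies}, Rend. Circ. Mat. Palermo (2) Suppl. 70, 21--51, 2002
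\item\label{Ma} J. Matou\v sek: {\it Geometric Discrepancy}, Springer, 1999
\item\label{Mc} D. McFadden: {\it Econometric models of probabilistic choice}, in Structural Analysis of Discrete Data with Econometric Applications, MIT Press, 1981
\item\label{Mo} I. Molchanov: {\it Convex geometry of max-stable distributions}, Extremes 11, 235--259, 2008
\item\label{Pr} P.D. Proinov: {\it Discrepancy and integration of continuous functions}, J. Approx. Theory 52, 121--131, 1988
\item\label{To} E. Torgersen: {\it Comparison of Statistical Experiments}, Cambridge University Press, 1991
\item\label{Vi} C. Villani: {\it Topics in Optimal Transportation}, Amer. Math. Soc., 2003
\item\label{W} G. Wolansky: {\it On Semi-discrete Monge Kantorovich and generalized partitions}, arXiv:1208.1137, 2012
\item\label{W2} G. Wolansky: {\it Semi-discrete optimal transport}, arXiv:1911.04348, 2019
\end{enumerate}

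\end{document}
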